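# When Does It Pay to Think That the Grass Is Greener?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the three-parameter learning model of Heller and Sarin (2000), an agent with perfect memory who overrates unplayed actions may rotate among several actions forever. With independent states this cannot pay. We ask what it earns when the state follows a finite irreducible Markov chain in which every state can repeat itself. We take rules close to fictitious play, generic payoff shocks, and expected payoffs in a compact interval that excludes zero. To first order, the long-run payoff is governed by the variance ratios of payoff differences. We give a formula when these ratios are equal and bounds when they are not. If every ratio exceeds two, the agent earns at least as much as the best action for all expected payoffs in the interval, and strictly more whenever he rotates. The number two is sharp. No other nearby rule, and in particular no nearby rule that forgets, improves on fictitious play in this sense. For one parameter cluster we also find, for a bias of any size, a sharp upper bound on the payoff over bounded nonnegative payoff sequences with given averages.

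## 1 Introduction

Heller and Sarin (2000) describe a learner by three numbers: the weight $\delta$ on foregone payoffs, the experience $\gamma$ credited to an unplayed action, and the rate $\rho$ at which past experience is retained. Fictitious play has $\delta=\gamma=\rho=1$. When $\rho=1$, the score of a neglected action tends to $\delta/\gamma$ times its expected payoff. If this exceeds the expected payoff, we call the agent *envious*. Heller and Sarin find that an envious agent may keep returning to inferior actions, with frequencies that resemble a mixed strategy. They suggest that such behavior might be sensible in a changing environment, and they expect their qualitative results to extend to Markovian ones.

We ask what this apparent mixed strategy earns. If the agent were really randomizing, he would earn an average of expected payoffs, and serial dependence would be irrelevant. Perfect memory seems to point the same way, since the latest observation has a weight of order $1/t$. Envy, however, keeps the leading scores within order $1/t$ of each other. The latest observation then continues to decide some choices, and in a persistent environment it predicts the next payoff.

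The answer depends on the *variance ratio*: the long-run variance of the payoff difference between two actions, divided by its one-period variance. Suppose that the state follows a finite irreducible Markov chain in which every state can repeat itself. Suppose also that payoff shocks are generic and that expected payoffs lie in a compact interval that excludes zero. Let action 1 have the highest expected payoff $\bar\pi^1$, and let $\alpha$ be the mixture that Heller and Sarin obtain for independent states. If all variance ratios equal $R$, an envious agent with $\rho=1$ who is close to fictitious play earns, to first order,

$$\bar\pi^1+(\delta-\gamma)\,\bar\pi^1\left[(1-\alpha^1)-\frac{1-\sum_i(\alpha^i)^2}{R}\right].$$

Unequal ratios give corresponding bounds. The error is small relative to $(\delta-\gamma)\bar\pi^1(1-\alpha^1)$, uniformly in expected payoffs, so we can determine the sign of the gain even when rotation is rare.

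This leads to a classification of the rules near fictitious play. Say that a rule improves on fictitious play if it earns at least $\bar\pi^1$ for all expected payoffs in the interval, and more for some. Leaving aside the case in which the smallest variance ratio is exactly two, a nearby rule does so if and only if it has perfect memory, it is envious, and every variance ratio exceeds two. The threshold does not depend on the number of actions. Forgetting is the usual response to a changing environment, but however persistent the environment is, all nearby rules that forget lose for some expected payoffs.

Our last result allows a bias of any size, in the cluster $\gamma=\rho=1$, $\delta>1$. It gives a sharp upper bound on the payoff over bounded nonnegative payoff sequences with given averages.

Several literatures are related. Gofer and Mansour (2016) and Guzmán, Mehta and Mortazavi (2021) show that fictitious play, with or without a fixed regularizer, cannot outperform the best action on any sequence. Algorithms designed for changing environments can do so (Herbster and Warmuth 1998), and Schlag and Zapechelnyuk (2009) study how much such an algorithm should forget. Abdelraouf and Shamma (2026) show that, in continuous time and with smooth payoffs, adding a payoff predictor to the replicator dynamics gives a rule that dominates them. Our agent has no predictor and discards no data. Lefebvre, Summerfield and Bogacz (2022) find in simulations that a different bias, confirmation bias, can raise rewards when choice is noisy.

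The closest antecedent of our mechanism is in finance. Dao et al. (2016) express the profit from trend following as the difference between a long-run and a short-run variance. Our Lemma 2 is a relative of their identity, for a discontinuous choice among many actions whose scores depend on past choices. The overshoot in that lemma is a discrete version of the local time cost in Carr and Jarrow (1990). Scores that handicap the current leader resemble the rank-based diffusions of Banner, Fernholz and Karatzas (2005). The variance ratio is the statistic of Lo and MacKinlay (1988). We know of no earlier version of the payoff formula, the threshold, or the classification.

Section 2 sets out the model, Section 3 contains the results and proofs, and Section 4 lists what remains open.

## 2 The Model

The set of actions is $A=\{1,\dots,n\}$, with $n\ge2$. The state $\omega_t$ follows a Markov chain on a finite set $\Omega$, with transition matrix $P$, stationary distribution $\mu$, and arbitrary initial state. We write $\mu(f)$ for the mean of $f$ under $\mu$. Action $i$ pays

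$$\pi^i(\omega)=\bar\pi^i+\xi^i(\omega),\qquad \mu(\xi^i)=0 .$$

We hold $P$ and the shocks $\xi$ fixed. The expected payoffs $\bar\pi^i$ range over a compact interval $J$ of positive length that does not contain zero. Actions are labeled so that $\bar\pi^1\ge\bar\pi^2\ge\dots\ge\bar\pi^n$. Let $\zeta^{ij}=\xi^i-\xi^j$. Except in Section 3.5, we assume the following.

**(A1)** $P$ is irreducible, and $P(\omega,\omega)>0$ for every $\omega$.

**(A2)** For $i\ne j$, the values of $\zeta^{ij}$ are not all integer multiples of a single number.

**(A3)** For distinct $i,j,l$, the functions $\zeta^{ij}$ and $\zeta^{il}$ are linearly independent.

With three or more states, (A2) and (A3) hold for Lebesgue almost every $\xi$.

In period $t$ the agent chooses an action $a_t$ with the highest score $s^i_t$. Ties are broken in any way that depends only on the past. The state $\omega_t$ is then drawn. Let $I^i_t$ be the indicator of $a_t=i$, and put

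$$w^i_t=\gamma+(1-\gamma)I^i_t,\qquad d^i_t=\delta+(1-\delta)I^i_t.$$

The Heller–Sarin rule, with $\gamma,\rho\le1$, is

$$N^i_{t+1}=\rho N^i_t+w^i_t,\qquad N^i_{t+1}s^i_{t+1}=\rho N^i_ts^i_t+d^i_t\,\pi^i(\omega_t).$$

Initial scores are arbitrary, and all actions have the same initial experience $N^i_1=H_1>0$. When $\gamma=1$, this is a case of the score updating in Camerer and Ho (1999). The distance of a rule from fictitious play is

$$\varepsilon=|1-\delta|+(1-\gamma)+(1-\rho).$$

Except in Section 3.5 we take $\varepsilon\le1/2$. The average payoff is $U_T=T^{-1}\sum_{t\le T}\pi^{a_t}(\omega_t)$. Under fictitious play it converges to $\bar\pi^1$ (see Section 3.2).

**Definition 1** A rule is *envious* if $(\delta-\gamma)x>0$ for $x\in J$.

Envy thus means $\delta>\gamma$ when expected payoffs are gains, and $\delta<\gamma$ when they are losses.

**Definition 2** A rule *improves on fictitious play* if $\liminf U_T\ge\bar\pi^1$ almost surely for all expected payoffs in $J$, and the inequality is strict with positive probability for some expected payoffs in $J$.

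**Definition 3** The *variance ratio* of actions $i\neq j$ is

$$R^{ij}=1+2\sum_{k\ge1}\frac{\mu(\zeta^{ij}\,P^k\zeta^{ij})}{\mu((\zeta^{ij})^2)} .$$

For $B\subseteq A$, $R_-(B)$ and $R_+(B)$ are the smallest and largest ratios of pairs in $B$.

For example, suppose that the state is kept with probability $\phi<1$ and is otherwise redrawn from $\mu$. Then every variance ratio equals $(1+\phi)/(1-\phi)$.

## 3 Analysis

The letter $C$ denotes a constant that depends only on $P$, $\xi$ and $J$, and may change from line to line. The same applies to the constants in $O(\cdot)$. Terms written $o(T)$ refer to $T\to\infty$ for a fixed rule and hold almost surely. Bounds on single periods are asserted for all large $t$.

It is convenient to magnify the scores. Let

$$H_{t+1}=\rho H_t+1,\qquad X^i_t=H_ts^i_t,\qquad c^i_t=H_{t+1}/N^i_{t+1}.$$

Since $\gamma H_t\le N^i_t\le H_t$, we have $1\le c^i_t\le1/\gamma$. The updating rule becomes

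$$X^i_{t+1}=\rho X^i_t+\pi^i(\omega_t)+e^i_t,\qquad e^i_t=(c^i_td^i_t-1)\pi^i(\omega_t)+(1-c^i_tw^i_t)s^i_t. \tag{1}$$

Each score is a weighted average of its initial value, whose weight vanishes, and of the numbers $(d^i_t/w^i_t)\pi^i(\omega_t)$. Hence $|s^i_t|\le C$ and $|e^i_t|\le C\varepsilon$.

We follow three quantities:

$$K_T=\#\{t\le T:a_{t+1}\ne a_t\},\qquad G_T=\sum_{t\le T}\xi^{a_t}(\omega_t),\qquad W_T=\sum_{t\le T}\left(X^{a_{t+1}}_{t+1}-X^{a_t}_{t+1}\right).$$

The first counts switches. The second is the *timing gain*, the part of the total payoff that choice frequencies do not explain. The third is the *overshoot*, the total margin by which new leaders pass old ones. By (1), each of its terms lies in $[0,C]$, and the term is zero when there is no switch.

Let $g^i=\sum_{k\ge1}P^k\xi^i$. The first lemma is the standard martingale approximation.

**Lemma 1** *Let $\beta_t$ be a bounded sequence, with $\beta_t$ determined before $\omega_t$ is drawn. Then*

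$$\sum_{t\le T}\beta_t\,\xi^i(\omega_t)=\sum_{t\le T}(\beta_{t+1}-\beta_t)\,g^i(\omega_t)+o(T).$$

**Proof.** Since $P(\xi^i+g^i)=g^i$, the terms $\xi^i(\omega_t)+g^i(\omega_t)-g^i(\omega_{t-1})$ are bounded martingale differences. Multiply by $\beta_t$, apply the strong law for martingales, and sum by parts. ∎

In particular,

$$G_T=\sum_{t\le T}\left(g^{a_{t+1}}-g^{a_t}\right)(\omega_t)+o(T),\qquad \Big|\sum_{t\le T}I^i_t\,\xi^i(\omega_t)\Big|\le CK_T+o(T). \tag{2}$$

The same martingale shows that $R^{ij}>0$. Indeed, $R^{ij}\mu((\zeta^{ij})^2)$ is the stationary variance of the martingale difference associated with $\zeta^{ij}$. That difference equals $\zeta^{ij}(\omega)$ when the state $\omega$ repeats itself, so its variance is positive.

The next lemma is the main step. It says that the timing gain is about $R-1$ times the overshoot, however rare switches are.

**Lemma 2** *There is $c_0>0$, and for every $\kappa>0$ there is $\varepsilon_0>0$, with the following property. Let $\varepsilon\le\varepsilon_0$. Let $B$ contain at least two actions, with $|\bar\pi^i-\bar\pi^j|\le\varepsilon_0$ for all $i,j\in B$. On almost every path along which the agent eventually plays only actions in $B$,*

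$$W_T\ge c_0K_T-o(T), \tag{3}$$

$$(R_-(B)-\kappa)W_T-o(T)\le G_T+W_T\le(R_+(B)+\kappa)W_T+o(T). \tag{4}$$

The proof uses a theorem of Deny (1960). Let $\Gamma$ be the closed subgroup of $\mathbb R^d$ generated by the support of a random vector $Z$. The theorem states that every continuous $h\ge0$ on $\Gamma$ with $h(x)=\mathbb E\,h(x-Z)$ is a mixture of exponentials $e^{u\cdot x}$ with $\mathbb E\,e^{-u\cdot Z}=1$. If $\mathbb EZ=0$, Jensen's inequality forces $u\cdot Z=0$ almost surely. Applying this to each coset of $\Gamma$ gives the form we need:

**(D)** *If $\mathbb EZ=0$, every continuous $h\ge0$ on $\mathbb R^d$ with $h(x)=\mathbb E\,h(x-Z)$ is invariant under translation by $\Gamma$.*

**Proof of Lemma 2.** Put

$$c_0=\tfrac14\min_{i\ne j}\frac{\mu((\zeta^{ij})^2)}{\mu(|\zeta^{ij}|)}.$$

Suppose that the claim fails for some $\kappa$. For each large $k$ there is then a counterexample with $\varepsilon_0=1/k$. Passing to a subsequence, we may take $B$ to be the same in all of them. In each, with positive probability, one of the three inequalities fails by a positive multiple of $T$ along an infinite sequence of *bad* times. Since $|G_T|+W_T\le CK_T+o(T)$, the ratio $K_T/T$ is bounded away from zero along late bad times. At these times every $o(T)$ term is therefore $o(K_T)$.

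Record the gaps $Y^i_t=\max_{j\in B}X^j_t-X^i_t$, for $i\in B$, as a point of the compact space

$$E=\{y\in[0,\infty]^B:\min_iy^i=0\}.$$

Let $E_r$ be the compact set of points with at least two coordinates no greater than $r$. The union $E_*=\bigcup_rE_r$ is open in $E$, and each of its compact subsets lies in some $E_r$. For $z\in\mathbb R^B$ define

$$\Phi_z(y)=y-z-\min_i(y^i-z^i)\mathbf 1 .$$

This map is jointly continuous in $(z,y)$. By (1), $Y_{t+1}=\Phi_{z_t}(\rho Y_t)$, where $z_t=\xi(\omega_t)+O(1/k)$ up to a multiple of $\mathbf 1$. Hence the distance in $E$ between $Y_{t+1}$ and $\Phi_{\xi(\omega_t)}(Y_t)$ tends to zero as $k\to\infty$, uniformly over large $t$.

*Step 1: near ties lead to switches.* By the central limit theorem for Markov chains, there is $p>0$ with the following property. For every large integer $r$, every $i\ne j$ and every initial state, the sum of $\zeta^{ji}$ over the next $r^2$ periods exceeds $2r$ with probability at least $p$.

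Fix such an $r$, and suppose that $Y_t\in E_r$ and $a_t=i\in B$. Some $j\ne i$ has $Y^j_t\le r$. For large $k$, the terms of (1) other than the shocks move $X^j-X^i$ by less than $r$ over the next $r^2$ periods. A switch therefore occurs within $r^2$ periods with conditional probability at least $p$. Apply the strong law for martingales to each residue class of $t$ modulo $r^2$. For all $k$ beyond a bound that depends only on $r$, this gives

$$\#\{t\le T:Y_t\in E_r\}\le r^2K_T/p+o(T). \tag{5}$$

*Step 2: a limiting measure.* For each $k$ choose a path and a bad time $T_k$, and let

$$\nu_k=\frac1{K_{T_k}}\sum_{t\le T_k}\text{(unit mass at }(Y_t,\omega_{t-1},\omega_t)).$$

We use countably many $o(T)$ terms: those in (2) and (5), and the martingale sums associated with a countable dense family of compactly supported continuous test functions. By taking $T_k$ late enough, we make each of them $o(K_{T_k})$ as $k\to\infty$, and we make $K_{T_k}\to\infty$.

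By (5), a subsequence of $\nu_k$ converges vaguely on $E_*\times\Omega^2$. By the strong law for martingales, the limit has the form $\nu(dy,\omega)P(\omega,\omega')$. It satisfies

$$\nu(E_r\times\Omega)\le C(1+r)^2. \tag{6}$$

Let $f$ be continuous with compact support in $E_*\times\Omega$. The sums of $f(Y_t,\omega_{t-1})$ and of $f(Y_{t+1},\omega_t)$ differ by two terms. Moreover, $f(Y_{t+1},\omega_t)-f(\Phi_{\xi(\omega_t)}(Y_t),\omega_t)$ is uniformly small for large $k$, and vanishes unless $Y_t$ lies in a fixed $E_r$. Using (5), we obtain

$$\int f\,d\nu=\int\sum_{\omega'}P(\omega,\omega')\,f(\Phi_{\xi(\omega')}(y),\omega')\,d\nu(y,\omega). \tag{7}$$

*Step 3: the form of the limit.* Partition $E_*$ according to the set $F$ of finite coordinates, so that $|F|\ge2$. The map $y\mapsto v=-y$ identifies the part indexed by $F$ with the vector space $\mathcal V_F=\mathbb R^F/\mathbb R\mathbf 1$. On this space $\Phi_z$ is translation by $z$. Thus (7) holds separately for the restriction $\nu_F$ of $\nu$ to each part.

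Take a continuous $\varphi\ge0$ with compact support in $\mathcal V_F$, and set

$$h(x,\omega)=\frac1{\mu(\omega)}\int\varphi(x-v)\,\nu_F(dv,\omega).$$

This function is continuous, and by (6) it grows at most quadratically. Let $\hat P$ be the time reversal of $P$. Equation (7) gives

$$h(x,\omega')=\sum_\omega\hat P(\omega',\omega)\,h(x-\xi(\omega'),\omega). \tag{8}$$

Fix a state $\omega^\circ$. Let $Z$ be the sum of $\xi$ over an excursion of the reversed chain from $\omega^\circ$, counting $\omega^\circ$ once. Then $\mathbb EZ=\mu(\xi)/\mu(\omega^\circ)=0$. The length of the excursion has geometric tails and $h$ grows polynomially, so optional stopping in (8) gives

$$h(x,\omega^\circ)=\mathbb E\,h(x-Z,\omega^\circ).$$

By (A1), an excursion through $\omega\ne\omega^\circ$ can be lengthened by one period at $\omega$, and an excursion can consist of $\omega^\circ$ alone. The group generated by the support of $Z$ therefore contains every $\xi(\omega)$. By (D), $h(\cdot,\omega^\circ)$ is invariant under each of these translations.

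Since $\omega^\circ$ was arbitrary, (8) now says that $h(x,\cdot)$ is harmonic for $\hat P$, and hence constant. It follows that $\nu_F=\bar\nu_F\otimes\mu$, where $\bar\nu_F$ is invariant under translation by every $\xi(\omega)$.

If $F=\{i,j\}$, these translations generate a dense subgroup of the line, by (A2). So $\bar\nu_F$ is a multiple $\ell^{ij}\ge0$ of Lebesgue measure in the coordinate $v^i-v^j$.

If $|F|\ge3$, we claim that $\bar\nu_F=0$. Suppose instead that a ball with center $v_0$ has positive mass. By (A3), the span $\mathcal L$ of the vectors $\xi(\omega)$ in $\mathcal V_F$ has dimension at least two.

The set of points of $v_0+\mathcal L$ with two maximal coordinates is unbounded. Otherwise a single coordinate $i$ would be the unique largest on the complement of a large ball, because that complement is connected. But $v^i-v^j$ is affine and nonconstant on $v_0+\mathcal L$, so it is negative at points arbitrarily far away.

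Every point of $\mathcal L$ is within a bounded distance of the group generated by the $\xi(\omega)$. Hence a single set $E_r$ contains infinitely many disjoint translates of the ball, all with the same positive mass. This contradicts (6), and the claim follows.

*Step 4: evaluation.* Consider the summands of $K_T$, of $W_T$, and of the expression for $G_T$ in (2). They are bounded, and they vanish unless $Y_t$ lies in a fixed $E_r$.

The pairs $(y,\omega')$ at which $y$ or $\Phi_{\xi(\omega')}(y)$ has two zero coordinates form a closed set. By Step 3 it is null for the limiting measure. On compact sets disjoint from it, the summands converge uniformly to the continuous functions of $(y,\omega')$ obtained by replacing $Y_{t+1}$ with $\Phi_{\xi(\omega')}(y)$. We may therefore pass to the limit.

On the part $F=\{i,j\}$, write $x=v^i-v^j$ and $\zeta=\zeta^{ij}(\omega')$. A switch occurs when $x$ and $x+\zeta$ have opposite signs, that is, on an interval of length $|\zeta|$. Over this interval the overshoot $|x+\zeta|$ integrates to $\zeta^2/2$. The summand in (2) integrates to $\zeta\cdot(g^i-g^j)(\omega')$, whose mean is $\tfrac12(R^{ij}-1)\mu((\zeta^{ij})^2)$. Summing over unordered pairs in $B$ gives

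$$1=\sum\ell^{ij}\mu(|\zeta^{ij}|),\qquad \frac{W_{T_k}}{K_{T_k}}\to\frac12\sum\ell^{ij}\mu((\zeta^{ij})^2),\qquad \frac{G_{T_k}+W_{T_k}}{K_{T_k}}\to\frac12\sum\ell^{ij}R^{ij}\mu((\zeta^{ij})^2).$$

The first limit is at least $2c_0$, and the ratio of the second limit to the first lies in $[R_-(B),R_+(B)]$. For large $k$, all three inequalities therefore hold at $T_k$ without their error terms. This contradicts the choice of $T_k$. ∎

One more lemma serves both clusters with $\rho=1$. Let $\alpha^i_T$ be the frequency of action $i$ in the first $T$ periods, and let

$$m_t=\max_is^i_t,\qquad \lambda=\limsup K_T/T.$$

We write $O^*(u)$ for a sequence whose absolute value has limit superior at most $Cu$. Define

$$f^i(x)=\bar\pi^i\,\frac{\delta+(1-\delta)x}{\gamma+(1-\gamma)x}=\bar\pi^i+b^i\psi(x),\qquad b^i=(\delta-\gamma)\bar\pi^i,\qquad \psi(x)=\frac{1-x}{\gamma+(1-\gamma)x}.$$

With independent states, $f^i(x)$ is the limiting score of an action played with frequency $x$, as in equation (1) of Heller and Sarin. Call

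$$B=\{i:\bar\pi^i\ge\bar\pi^1-\sqrt\varepsilon\}$$

the set of *contenders*.

**Lemma 3** *Let $\rho=1$ and let $\varepsilon$ be small. Almost surely, only contenders are eventually played, and*

$$s^i_{T+1}=f^i(\alpha^i_T)+O^*(\varepsilon\lambda), \tag{9}$$

$$U_T+\frac{W_T}T=m_{T+1}+\frac1T\sum_{t\le T}(c^{a_t}_t-1)(m_t-\bar\pi^{a_t})+O^*(\varepsilon\lambda). \tag{10}$$

**Proof.** Summing the updating rule gives $N^i_{T+1}=H_1+T(\gamma+(1-\gamma)\alpha^i_T)$ and

$$N^i_{T+1}s^i_{T+1}=T\bar\pi^i\big(\delta+(1-\delta)\alpha^i_T\big)+(1-\delta)\sum_{t\le T}I^i_t\xi^i(\omega_t)+o(T).$$

Together with (2), this proves (9). Since $\lambda\le1$, it follows that $s^i_T=\bar\pi^i+O^*(\varepsilon)$. Actions that are not contenders are therefore eventually abandoned.

For the chosen action, $d^i_t=w^i_t=1$. Summing (1) thus gives

$$H_{T+1}m_{T+1}-H_1m_1=W_T+TU_T+\sum_{t\le T}(c^{a_t}_t-1)\big(\xi^{a_t}(\omega_t)+\bar\pi^{a_t}-m_t\big). \tag{11}$$

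Apply Lemma 1 with $\beta_t=(c^i_t-1)I^i_t$. We have $0\le c^i_t-1\le C\varepsilon$ and $|c^i_{t+1}-c^i_t|\le C/t$. The terms in $\xi$ therefore sum to at most $C\varepsilon K_T+o(T)$ in absolute value. This proves (10). ∎

### 3.1 $(\delta-\gamma)\bar\pi^1>0,\ \rho=1$

This is the envious agent with perfect memory. Put $b=b^1=(\delta-\gamma)\bar\pi^1$, so that $0<b\le C\varepsilon$. Since $\psi'(x)=-(\gamma+(1-\gamma)x)^{-2}$, every $f^i$ has slope between $-Cb$ and $-b/C$.

There is consequently a unique probability vector $\alpha$, with an associated number $S$, such that

$$f^i(\alpha^i)\le S\quad\text{for all } i,\qquad\text{with equality if }\alpha^i>0.$$

These are the first-order conditions for maximizing the strictly concave function $\sum_i\int_0^{\alpha^i}f^i$. The vector $\alpha$ is the Heller–Sarin mixture, and it does not depend on $P$ or $\xi$. Since $f^1\ge f^i$ pointwise, $\alpha^1$ is its largest coordinate. We have $\alpha^1<1$ exactly when $(\delta/\gamma)\bar\pi^2>\bar\pi^1$.

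**Proposition 1** *Assume (A1)–(A3). For every $\kappa>0$ there is $\varepsilon_1>0$ such that the following holds almost surely, for every envious rule with $\rho=1$ and $\varepsilon\le\varepsilon_1$, and for all expected payoffs in $J$.*

*(a) For each $i$, $\limsup|\alpha^i_T-\alpha^i|\le\kappa(1-\alpha^1)$.*

*(b) If $\alpha^1=1$, then $U_T\to\bar\pi^1$.*

*(c) If $\alpha^1<1$, every limit point of $U_T$ has the form*

$$\bar\pi^1+b\left[(1+\theta)(1-\alpha^1)-\frac{1-\sum_i(\alpha^i)^2}{R}\right], \tag{12}$$

*where $|\theta|\le\kappa$, $R_-(B)\le R\le R_+(B)$, and $B$ is the set of contenders.*

**Proof.** Write $q=1-\alpha^1$ and $D=S-\sum_i\alpha^i\bar\pi^i$. If $\alpha^i>0$, then $f^i(\alpha^i)=f^1(\alpha^1)$, so $|\bar\pi^i-\bar\pi^1|\le C\varepsilon$. Such an action is a contender, and $b^i=b(1+O(\varepsilon))$. Also $\psi(x)=(1-x)(1+O(\varepsilon))$. Hence

$$S-\bar\pi^1=bq\,(1+O(\varepsilon)),\qquad D=\sum_i\alpha^ib^i\psi(\alpha^i)=b\Big(1-\sum_i(\alpha^i)^2\Big)(1+O(\varepsilon)). \tag{13}$$

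We note that

$$1-\sum_i(\alpha^i)^2\le1-(\alpha^1)^2\le2q, \tag{14}$$

so that $D\le Cbq$.

We first locate the frequencies. Suppose that $\alpha^i_T>\alpha^i+u$ for some $u>0$. Then some $j$ has $\alpha^j_T<\alpha^j$. In particular $\alpha^j>0$, so

$$f^j(\alpha^j_T)>S,\qquad f^i(\alpha^i_T)\le S-bu/C.$$

If $u$ exceeds a suitable constant times $\varepsilon\lambda/b$ and $T$ is large, (9) implies that $i$ is not played in period $T+1$. Since frequencies move by at most $1/T$ in a period, $\limsup\alpha^i_T\le\alpha^i+u$. The frequencies sum to one, and so

$$\alpha^i_T=\alpha^i+O^*(\varepsilon\lambda/b). \tag{15}$$

Substituting in (9) gives $s^i_T=f^i(\alpha^i)+O^*(\varepsilon\lambda)$. Therefore

$$m_t=S+O^*(\varepsilon\lambda),\qquad m_t-\bar\pi^{a_t}=b^{a_t}\psi(\alpha^{a_t})+O^*(\varepsilon\lambda).$$

The numbers $b^{a_t}\psi(\alpha^{a_t})$ are nonnegative, and by (15) their time average is $D+O^*(\varepsilon\lambda)$. This has two consequences. First,

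$$\sum_i\alpha^i_T\bar\pi^i=S-D+O^*(\varepsilon\lambda).$$

Second, the average in (10) is $O^*(\varepsilon(bq+\lambda))$. Since $U_T=\sum_i\alpha^i_T\bar\pi^i+G_T/T$, we obtain

$$U_T+\frac{W_T}T=S+O^*(\varepsilon(bq+\lambda)),\qquad \frac{G_T+W_T}T=D+O^*(\varepsilon(bq+\lambda)). \tag{16}$$

We next bound $\lambda$. If there is only one contender, then $\lambda=0$. Otherwise apply Lemma 2 with a tolerance $\kappa'\le R_-(A)/2$, taking $\sqrt\varepsilon\le\varepsilon_0$. From (3), (4) and (16),

$$\tfrac12R_-(A)\,c_0\lambda\le D+C\varepsilon(bq+\lambda).$$

For small $\varepsilon$ it follows that $\lambda\le Cbq$.

The error in (15) is thus $O^*(\varepsilon q)$, which proves (a). The errors in (16) are $O^*(\varepsilon bq)$. If $q=0$, then $\lambda=0$, $W_T/T\to0$ and $S=\bar\pi^1$, which proves (b).

If $q>0$, then (4) and the second equation of (16) show that every limit point of $W_T/T$ has the form

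$$D/R+O((\kappa'+\varepsilon)bq),\qquad R_-(B)\le R\le R_+(B).$$

Insert this in the first equation of (16) and use (13). Taking $\kappa'$ and then $\varepsilon_1$ small proves (c). ∎

Part (a) confirms, to first order near fictitious play, that serial dependence leaves the Heller–Sarin frequencies unchanged. Part (c) shows that these frequencies do not determine the payoff.

The two equations in (16) explain the formula. Envy raises the highest score to $S>\bar\pi^1$. This score is the sum of what the agent earns and the overshoot per period. The excess $D$ of the score over the value of the mixture is divided between timing gain and overshoot in the proportion $R-1$ to $1$. With independent states all of it is overshoot. When $R$ is large, nearly all of it is earned, and the agent's inflated assessment is close to what he actually receives.

With two actions the first-order gain is

$$b\,\alpha^2\left(1-\frac{2\alpha^1}{R^{12}}\right).$$

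The magnitude of the shocks does not enter this expression, although it affects how small $\varepsilon$ must be.

### 3.2 $(\delta-\gamma)\bar\pi^1\le0,\ \rho=1$

Without envy, no score is inflated, and near fictitious play no gain can be sustained.

**Proposition 2** *Assume (A1)–(A3). If $\rho=1$, the rule is not envious, and $\varepsilon$ is small enough, then $\liminf U_T\le\bar\pi^1$ almost surely, for all expected payoffs in $J$.*

**Proof.** Here $f^i\le\bar\pi^i$. By (9), $\limsup(m_t-\bar\pi^{a_t})\le C\varepsilon\lambda$. Since $c^i_t\ge1$, equation (10) gives

$$\limsup\,(U_T+W_T/T)\le\bar\pi^1+C\varepsilon\lambda.$$

If $\lambda=0$ we are done. Otherwise apply (3), with $B$ the set of contenders, along times at which $K_T/T\to\lambda$. This gives $\liminf U_T\le\bar\pi^1-(c_0-C\varepsilon)\lambda$. ∎

For fictitious play itself, $\varepsilon=0$, and Lemma 3 gives $U_T+W_T/T\to\bar\pi^1$. Only best actions are eventually played, so $G_T+W_T=o(T)$. If there is one best action, $W_T=o(T)$ trivially. If there are several, this follows from (4). In either case $U_T\to\bar\pi^1$.

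### 3.3 $\rho<1$

An agent who forgets is sometimes led to an action whose disadvantage is large compared with $\varepsilon$. He then stays with it too long for the timing gain to cover the loss.

**Proposition 3** *Assume (A1)–(A3). There are expected payoffs in $J$, depending only on $P$, $\xi$ and $J$, at which every rule with $\rho<1$ and small enough $\varepsilon$ has $\limsup U_T<\bar\pi^1$ almost surely.*

**Proof.** Let $\bar\pi^1=\max J$, and let $\bar\pi^j=\bar\pi^1-\Delta$ for all $j\ne1$. Let $\omega^*$ maximize $\zeta^{21}$, and write $\zeta^*=\zeta^{21}(\omega^*)>0$. Fix $\Delta>0$ smaller than each of $1$, $\zeta^*/4$, the length of $J$, and the number $\varepsilon_0$ of Lemma 2 for $\kappa=1$.

Put $Z^j_t=X^j_t-X^1_t$. By (1),

$$Z^j_{t+1}=\rho Z^j_t+\zeta^{j1}(\omega_t)-\Delta+O(\varepsilon).$$

Take $\varepsilon$ so small that the last term is at most $\Delta/2$ in absolute value. Since $(1-\rho)H_t\to1$, we have $(1-\rho)|Z^j_t|\le C$. Thus $Z^j_t$ is bounded for a given rule, and $|Z^j_{t+1}-Z^j_t|\le C$.

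Let $\chi_t$ be the indicator of $a_t\ne1$, and let $L_T=\sum_{t\le T}\chi_t$. In state $\omega^*$ we have $Z^2_{t+1}\ge\rho Z^2_t+\zeta^*/2$. A run of this state of some fixed length therefore makes $Z^2$ positive. By (A1) such runs have positive frequency, so

$$\liminf L_T/T>0. \tag{17}$$

Fix $j\ne1$ and let $z_t=\max(Z^j_t,0)$. If $z_t>0$, then $\chi_t=1$. Considering the cases $z_t>0$ and $z_t=0$ separately gives

$$z_{t+1}^2\le z_t^2+2z_t\,\zeta^{j1}(\omega_t)-\Delta z_t+C(\chi_t+\chi_{t+1}),\qquad |z_{t+1}-z_t|\le C(\chi_t+\chi_{t+1}).$$

By Lemma 1 and the second inequality, $\big|\sum_{t\le T}z_t\zeta^{j1}(\omega_t)\big|\le CL_T+o(T)$. Summing the first inequality then gives $\Delta\sum_{t\le T}z_t\le CL_T+o(T)$. Adding over $j$,

$$0\le\sum_{t\le T}\left(X^{a_t}_t-X^1_t\right)\le CL_T/\Delta+o(T). \tag{18}$$

Now sum the increments of the bounded sequence $X^{a_t}_t-X^1_t$, using (1). The difference $e^{a_t}_t-e^1_t$ vanishes when $\chi_t=0$. With (18), we obtain

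$$T(U_T-\bar\pi^1)+W_T=(1-\rho)\sum_{t\le T}\left(X^{a_t}_t-X^1_t\right)+O(\varepsilon L_T)+o(T)=O(\varepsilon L_T/\Delta)+o(T). \tag{19}$$

Since $T(U_T-\bar\pi^1)=G_T-\Delta L_T$, this implies that $G_T+W_T\ge\Delta L_T/2-o(T)$ for small $\varepsilon$. By (4) with $B=A$,

$$W_T\ge\frac{\Delta L_T}{2(R_+(A)+1)}-o(T).$$

Returning to (19),

$$T(U_T-\bar\pi^1)\le-\left[\frac{\Delta}{2(R_+(A)+1)}-\frac{C\varepsilon}\Delta\right]L_T+o(T).$$

The bracket is positive for small $\varepsilon$, and (17) completes the proof. ∎

The loss may be very small, and the proposition does not say that forgetting loses at other expected payoffs. It says that, near fictitious play, no degree of persistence makes forgetting safe.

### 3.4 The neighborhood of fictitious play

The three clusters together give the classification.

**Proposition 4** *Assume (A1)–(A3), and suppose that $R_-(A)\ne2$. There is $\varepsilon_2>0$ such that a rule with $\varepsilon\le\varepsilon_2$ improves on fictitious play if and only if*

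$$\rho=1,\qquad\text{the rule is envious},\qquad\text{and}\quad R^{ij}>2\ \text{ for all } i\ne j .$$

*Under these conditions, $\liminf U_T>\bar\pi^1$ almost surely whenever $(\delta/\gamma)\bar\pi^2>\bar\pi^1$, and $U_T\to\bar\pi^1$ almost surely otherwise.*

**Proof.** Suppose that the three conditions hold, and choose $\kappa<1-2/R_-(A)$ in Proposition 1. By (14), the bracket in (12) is at least

$$(1-\alpha^1)\left(1-\kappa-\frac2{R_-(A)}\right).$$

This is positive when $\alpha^1<1$, which is the case, for instance, when all expected payoffs are equal. When $\alpha^1=1$, part (b) applies. This proves sufficiency and the last assertion.

Propositions 2 and 3 exclude the rules that forget or are not envious. It remains to consider an envious rule with $\rho=1$ when some pair, labeled $1$ and $2$, has $R^{12}<2$. Fix $u\in(0,1/2)$ and $\kappa>0$ such that $2(1-u)>(1+\kappa)R^{12}$. Put $\bar\pi^1=\max J$, choose $\bar\pi^2$ so that $f^2(u)=f^1(1-u)$, and give all other actions the expected payoff $\min J$.

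Then $0<\bar\pi^1-\bar\pi^2\le C\varepsilon$. For small $\varepsilon$ the contenders are $1$ and $2$, and $\alpha=(1-u,u,0,\dots,0)$. The bracket in (12) is at most

$$u\left[1+\kappa-\frac{2(1-u)}{R^{12}}\right]<0.$$

The rule therefore earns less than $\bar\pi^1$. ∎

In the example of Section 2, the threshold is $\phi=1/3$. If the state is kept with probability above one third, a sufficiently small amount of envy never lowers the long-run payoff for expected payoffs in $J$. It raises the payoff whenever it affects long-run frequencies.

### 3.5 $\gamma=1,\ \delta>1,\ \rho=1$

We now allow envy of any size and drop all probabilistic assumptions. Given averages $\bar\pi^1\ge\dots\ge\bar\pi^n\ge0$ with $\bar\pi^1>0$, let $V$ be the unique solution of

$$(\delta-1)V=\sum_i\max(\delta\bar\pi^i-V,\,0). \tag{20}$$

Evaluating both sides at $\bar\pi^1$ shows that $V\ge\bar\pi^1$, with strict inequality exactly when $\delta\bar\pi^2>\bar\pi^1$.

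**Proposition 5** *Let $\gamma=\rho=1$ and $\delta>1$. On every bounded sequence of nonnegative payoff vectors whose averages converge to $\bar\pi$, we have $\limsup U_T\le V$. For every $\kappa>0$ there is a finite Markov environment with nonnegative payoffs and means $\bar\pi$ in which $\liminf U_T\ge V-\kappa$ almost surely.*

**Proof.** Let $Q^i_T\ge0$ be the total payoff received from action $i$ in the first $T$ periods, and let $M_T=\max_iX^i_{T+1}$. Here $c^i_t=1$, so the updating rule and the identity (11) give

$$X^i_{T+1}=\delta\bar\pi^iT-(\delta-1)Q^i_T+o(T),\qquad M_T=\sum_iQ^i_T+W_T+o(T). \tag{21}$$

Since $X^i_{T+1}\le M_T$ and $Q^i_T\ge0$,

$$(\delta-1)Q^i_T\ge\max(\delta\bar\pi^iT-M_T,\,0)-o(T).$$

Add over $i$ and use $W_T\ge0$. Comparison with (20) yields $M_T\ge VT-o(T)$.

If $i$ is played in period $t+1$, then $X^i_{t+1}=M_t$. Hence $(\delta-1)Q^i_t\le(\delta\bar\pi^i-V)t+o(t)$. Applying this to the last play of $i$ up to period $T$ gives

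$$(\delta-1)Q^i_T\le\max(\delta\bar\pi^i-V,\,0)\,T+o(T).$$

Adding over $i$ and using (20) proves the upper bound.

For the second claim, let $\Omega=A$. In state $j$, action $j$ pays $n\bar\pi^j$ and all other actions pay zero. The state is kept with probability $\phi$ and is otherwise redrawn uniformly.

During a run of state $j$ only $X^j$ moves, and it does not fall. A positive overshoot occurs only when $j$ strictly overtakes the leader, after which $j$ leads for the rest of the run. Each run thus contributes at most $\delta n\bar\pi^1$ to $W_T$. By (21),

$$\liminf U_T\ge V-(1-\phi)\,\delta n\bar\pi^1.$$

Take $\phi$ close to one. ∎

In this cluster, then, the agent can beat the best action in some such environment exactly when $\delta\bar\pi^2>\bar\pi^1$. This is the condition under which he rotates when states are independent.

## 4 Extensions

Propositions 1 to 4 are local. Lemma 2 is proved by compactness, so we have no explicit bound on the size of the neighborhood. We bound the limit points of $U_T$ without proving in general that there is only one. The case $R_-(A)=2$ is not decided by our first-order formula.

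When three or more contenders have unequal variance ratios, the effective ratio in (12) depends on how the switches are distributed among pairs. We have not computed this distribution. We also do not know whether (A2) can be removed.

Finally, if $\gamma$ stays away from one while $\delta/\gamma$ approaches one, played and unplayed actions respond to shocks at different speeds. The translation invariance in Step 3 of Lemma 2 is then lost, and the threshold may depend on more than variance ratios. Finding it would show whether discounting indirect experience makes envy more valuable or less.
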